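\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,bm}
\usepackage[ruled,noend,linesnumbered]{algorithm2e}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\begin{trivlist}\item[\hskip\labelsep{\bfseries #1.}]}{\hfill$\Box$\end{trivlist}}
\numberwithin{equation}{section}

\newcommand{\mtx}[1]{\bm{\mathsf{#1}}}
\newcommand{\mA}{\mtx{A}}\newcommand{\mB}{\mtx{B}}\newcommand{\mC}{\mtx{C}}
\newcommand{\mD}{\mtx{D}}\newcommand{\mE}{\mtx{E}}\newcommand{\mG}{\mtx{G}}
\newcommand{\mH}{\mtx{H}}\newcommand{\mI}{\mtx{I}}\newcommand{\mL}{\mtx{L}}
\newcommand{\mM}{\mtx{M}}\newcommand{\mP}{\mtx{P}}\newcommand{\mQ}{\mtx{Q}}
\newcommand{\mR}{\mtx{R}}\newcommand{\mS}{\mtx{S}}\newcommand{\mT}{\mtx{T}}
\newcommand{\mU}{\mtx{U}}\newcommand{\mV}{\mtx{V}}\newcommand{\mW}{\mtx{W}}
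\newcommand{\mX}{\mtx{X}}\newcommand{\mY}{\mtx{Y}}\newcommand{\mZ}{\mtx{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}

\title{Sharp Error Bounds for CUR Decompositions\\ That Select Columns First}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The CUR-ID algorithm of Voronin and Martinsson selects $k$ columns of an $m\times n$ matrix $\mA$, and then selects $k$ rows by looking only at those columns. Its error bound is a product of one factor for each stage. This manuscript shows that the product is attained, whichever middle factor is used. The worst ratio of the spectral error to $\sigma_{k+1}(\mA)$ is of order $4^k\sqrt{(m-k)(n-k)}$ with column pivoted QR, and of order $k\sqrt{(m-k)(n-k)}$ with maximal volume pivoting.

We then determine how much any deterministic method of this type can gain. Let $m\ge n$, and let the method keep $s$ columns and $s$ rows, where $2k\le s\le c_0n$ for a small absolute constant $c_0$. The method is given $\mA^*\mA$ to within a factor of two, and may read $q=ts^2$ entries besides its columns before it selects the rows. For $q\le sn\log^3(n/s)$, the smallest possible worst-case ratio is, up to absolute constants,
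$$
\frac{\sqrt{mn}}{s}\,\sqrt{\frac{\log^3(2+t)}{1+t}}.
$$
For square matrices, order $sn\log^3(n/s)$ entries are therefore necessary and sufficient to match the worst-case accuracy of unrestricted methods. When $q\le c_0m$, the lower bound holds even if $\mA^*\mA$ is known exactly.
\end{abstract}

\section{Introduction}

A \textit{CUR decomposition} of a matrix $\mA\in\mathbb{R}^{m\times n}$ is an approximate factorization
\begin{equation}
\begin{array}{ccccc}
\mA&\approx&\mC&\mU&\mR,\\
m\times n&&m\times s&s\times s&s\times n
\end{array}
\end{equation}
in which $\mC$ consists of columns of $\mA$ and $\mR$ consists of rows of $\mA$. Given a target rank $k\le s$, we measure its quality by the \textit{error ratio} $\|\mA-\mC\mU\mR\|/\sigma_{k+1}(\mA)$ in the spectral norm.

When the columns and the rows are both selected with access to the whole matrix, the losses from the two selections add. This is the form of the bounds for DEIM-CUR \cite{SE} and for the method of Cortinovis and Kressner \cite{CK}. The CUR-ID algorithm of Voronin and Martinsson \cite{VM} takes a shortcut. It first computes an \textit{interpolative decomposition (ID)}
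\begin{equation}
\label{eq:id}
\begin{array}{cccccc}
\mA&=&\mC&\mV^*&+&\mE,\\
m\times n&&m\times k&k\times n&&m\times n
\end{array}
\end{equation}
and then selects the rows by pivoting on $\mC$ alone. The second stage is very cheap, and the same arrangement is used in later work \cite{DM,PN}. The error bound in \cite{VM} is
\begin{equation}
\label{eq:vm}
\|\mA-\mC\mU\mR\|\le(2+\|\mT\|)\,\|\mE\|,
\end{equation}
where $\mT$ holds the interpolation coefficients of the second stage. Here the two losses multiply.

Products of this kind are familiar for \textit{cross approximation}, where $\mU$ is the inverse of the intersection of $\mC$ and $\mR$. Damle, Glas, Townsend, and Yu \cite{DGTY} identify $k\sqrt{mn}$ as the sharp order for that choice under local maximum volume pivoting. Park and Nakatsukasa \cite{PN} trace the second factor to the use of an oblique projection, and contrast it with the single factor in their bound for $\mU=\mC^\dagger\mA\mR^\dagger$. Since CUR-ID uses the latter middle factor, one might hope that the product in \eqref{eq:vm} is an artifact of the analysis. The lower bounds we know of for arbitrary $\mU$ do not decide this. They concern the loss from a single selection \cite{Kahan,Higham,BDM}, or the sizes of the factors \cite{BW}. The recent query lower bound in \cite{LPP} concerns estimating the error of a given decomposition.

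In this manuscript, we show that the product is attained, and we find the cost of removing it. Section \ref{sec:curid} determines the worst error ratio of CUR-ID to within a factor of two, for all $k<\min(m,n)$. It is of order $4^k\sqrt{(m-k)(n-k)}$, whereas two independent pivoted QR factorizations give $O(2^k\sqrt{m+n})$. With maximal volume pivoting the order is $k\sqrt{(m-k)(n-k)}$.

Sections \ref{sec:alg} and \ref{sec:lower} treat all deterministic methods with the same structure, for $m\ge n$ and $2k\le s\le c_0n$. Such a method receives a summary of the dependencies among the columns, namely $\mA^*\mA$ to within a factor of two. It selects its columns, and may read $q$ more entries adaptively before it selects its rows. For $0\le q\le sn\log^3(n/s)$, we prove that the best worst-case error ratio is of order
\begin{equation}
\label{eq:Phi}
\Phi(q)=\frac{\sqrt{mn}}{s}\,\sqrt{\frac{\log^3(2+t)}{1+t}},\qquad t=\frac{q}{s^2}.
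\end{equation}
At $q=0$ this is the product of the one-sided factors $\sqrt{m/s}$ and $\sqrt{n/s}$, so neither oversampling nor a better deterministic pivoting rule avoids the product. At the other end of the range it has the order of their sum. The upper bound comes from a multilevel algorithm, and the lower bound from an adversary who spreads small changes over logarithmically many scales. With exact knowledge of $\mA^*\mA$, we prove the lower bound in the range $q\le c_0m$, which includes $q=0$.

\section{Preliminaries}
\label{sec:prel}

We write $\mA(I,J)$ for the submatrix with row indices $I$ and column indices $J$, and a colon stands for all indices. Matrices are real, $\|\cdot\|$ is the Euclidean or spectral norm, and $\one$ is a vector of ones. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide absolute constants. All our lower bounds use the observation that
\begin{equation}
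\label{eq:test}
\mR x=0,\quad\|x\|=1\qquad\Longrightarrow\qquad
\|\mA-\mC\mU\mR\|\ge\|\mA x\|\quad\text{for every }\mU.
\end{equation}

\subsection{Pivoted QR factorizations}

Suppose that $k$ independent columns of $\mA$ have been selected and moved to the front. Write
$$
\mA=\mQ\begin{bmatrix}\mS_{11}&\mS_{12}\\ \mtx{0}&\mS_{22}\end{bmatrix},
$$
where $\mQ$ is orthogonal and $\mS_{11}$ is $k\times k$. The \textit{volume} of a set of columns is the square root of its Gram determinant. Let $\rho_{ij}$ be the factor by which the volume changes when the $i$th selected column is exchanged for the $j$th remaining one. By \cite[Lemma 3.1]{GE},
\begin{equation}
\label{eq:rho}
\rho_{ij}^2=(\mS_{11}^{-1}\mS_{12})(i,j)^2+\|\mS_{11}^{-1}(i,:)\|^2\,\|\mS_{22}(:,j)\|^2.
\end{equation}
\textit{Column pivoted QR} repeatedly selects the column farthest from the span of those already selected. \textit{Strong pivoting} with parameter $f\ge1$ returns any selection for which all $\rho_{ij}\le f$. For $f=1$ this is a selection of locally maximal volume. The next lemma is a variant of classical estimates \cite{GE,Higham}.

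\begin{lemma}
\label{lem:qr}
Let $\Gamma^2=1+\sum_{i,j}\rho_{ij}^2$. Then
$$
1+\|\mS_{11}^{-1}\mS_{12}\|^2\le\Gamma^2
\qquad\text{and}\qquad
\|\mS_{22}\|\le\Gamma\,\sigma_{k+1}(\mA).
$$
Column pivoted QR gives $\Gamma\le g_n$, and strong pivoting gives $\Gamma\le fh_n$, where
$$
g_n=\sqrt{1+(n-k)(4^k-1)/3},\qquad h_n=\sqrt{1+k(n-k)}.
$$
\end{lemma}

\begin{proof}
The first inequality follows from \eqref{eq:rho}. For the second, assume $\beta=\|\mS_{22}\|>0$, and let $y$ be a leading right singular vector of $\mS_{22}$. The matrix
$\mM=\left[\begin{smallmatrix}\mS_{11}&\mS_{12}y\\0&\beta\end{smallmatrix}\right]$
is an orthogonal compression of $\mA$, so $\sigma_{k+1}(\mA)\ge1/\|\mM^{-1}\|_F$. By \eqref{eq:rho},
$$
\beta^2\|\mM^{-1}\|_F^2=1+\|\mS_{11}^{-1}\mS_{12}y\|^2+\beta^2\|\mS_{11}^{-1}\|_F^2\le\Gamma^2.
$$

The bound for strong pivoting is immediate. For column pivoted QR we show by induction on $k$ that $\rho_{ij}\le2^{k-i}$. Let $a_1,\dots,a_k$ be the pivots, scaled so that $\|a_1\|=1$, and let $a_{k+1}$ be the incoming column. Projecting out $a_1$ gives the claim for $i>1$. For $i=1$, write $a_l=t_la_1+b_l$ with $b_l\perp a_1$ and $|t_l|\le1$. Then
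$$
a_2\wedge\dots\wedge a_{k+1}
=b_2\wedge\dots\wedge b_k\wedge a_{k+1}
+\sum_{l=2}^k\pm\, t_l\,a_1\wedge\bigwedge_{2\le p\le k+1,\ p\ne l}b_p.
$$
Taking norms and dividing by the selected volume gives $\rho_{1j}\le1+\sum_{l=2}^k2^{k-l}=2^{k-1}$.
\end{proof}

We also use the following consequence of Cramer's rule. If $\mM$ is square and nonsingular, then
\begin{equation}
\label{eq:vol}
\text{the columns of $\mM$ other than the $j$th have volume }|\det\mM|\,\|\mM^{-1}(j,:)\|.
\end{equation}

\subsection{The CUR-ID algorithm}

Pivoting on $\mA$ gives $k$ column indices $J$ and the decomposition \eqref{eq:id}, with $\mC=\mA(:,J)$, $\mV^*=\mC^\dagger\mA$, and $\|\mE\|=\|\mS_{22}\|$. Pivoting on $\mC^*$ gives $k$ row indices $I$. With these rows listed first,
$$
\mC=\mW\,\mC(I,:),\qquad\mW=\begin{bmatrix}\mI\\ \mT^*\end{bmatrix},
$$
where $\mT$ is the matrix $\mS_{11}^{-1}\mS_{12}$ of the second factorization. The algorithm returns $\mC$, $\mR=\mA(I,:)$, and $\mU=\mV^*\mR^\dagger$.

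\subsection{Two-stage methods}
\label{sec:model}

A \textit{summary} of $\mA$ is a symmetric matrix $\mG$ with $\frac12\mA^*\mA\preceq\mG\preceq2\mA^*\mA$. It is \textit{exact} if $\mG=\mA^*\mA$. A \textit{two-stage method} with parameters $s$ and $q$ is a deterministic procedure of the following form.
\begin{enumerate}
\item It receives a summary $\mG$, selects $s$ column indices $J$, and reads $\mC=\mA(:,J)$.
\item It reads at most $q$ further entries of $\mA$, each chosen on the basis of everything seen so far. It then selects $s$ row indices $I$.
\end{enumerate}
Afterwards it reads $\mR=\mA(I,:)$ and forms $\mU$. There is no limit on computation. Its \textit{worst-case ratio} is the supremum of the error ratio over all $m\times n$ matrices of rank greater than $k$ and all their summaries.

Column pivoted QR, strong pivoting, deterministic rules based on right singular vectors, and exhaustive search for the best columns can all be carried out from $\mA^*\mA$. In particular, CUR-ID is a two-stage method with an exact summary, $s=k$, and $q=0$.

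\section{The worst case of the CUR-ID algorithm}
\label{sec:curid}

We begin by reducing the constant in \eqref{eq:vm}. We then show that little more can be gained.

\begin{lemma}
\label{lem:upper}
The output of CUR-ID satisfies $\|\mA-\mC\mU\mR\|\le\sqrt{1+\|\mT\|^2}\,\|\mE\|$.
\end{lemma}

\begin{proof}
Since $\mC\mV^*=\mW\mC(I,:)\mV^*=\mW(\mR-\mE(I,:))$, we have
\begin{equation}
\label{eq:split}
\mA-\mC\mU\mR=\mE+\mC\mV^*(\mI-\mR^\dagger\mR)=\mE-\mW\,\mE(I,:)\,(\mI-\mR^\dagger\mR).
\end{equation}
A vector $z=(z_1,z_2)$ in the range of $\mE$ is orthogonal to the range of $\mW$, so $z_1=-\mT z_2$. Hence
$$
\|\mW z_1\|^2=z_2^*\,\mT^*\mT(\mI+\mT^*\mT)\,z_2\le\|\mT\|^2\,z_2^*(\mI+\mT^*\mT)z_2=\|\mT\|^2\|z\|^2.
$$
The last term in \eqref{eq:split} therefore has norm at most $\|\mT\|\,\|\mE\|$. Its range is orthogonal to that of $\mE$, and the claim follows.
\end{proof}

\begin{theorem}
\label{thm:curid}
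Let $1\le k<\min(m,n)$, and let $\mathcal{E}$ be the supremum of the error ratio of CUR-ID over $m\times n$ matrices of rank greater than $k$.
\begin{enumerate}
\item[(a)] With column pivoted QR in both stages, $\ \frac12\,g_mg_n\le\mathcal{E}\le g_mg_n$.
\item[(b)] With strong pivoting in both stages, $\ f^{-2}h_m\sqrt{h_n^2-1}\le\mathcal{E}\le f^2h_mh_n$.
\end{enumerate}
The lower bounds remain valid if $\mU$ is replaced by the best middle factor.
\end{theorem}

\begin{proof}
The upper bounds follow from Lemmas \ref{lem:qr} and \ref{lem:upper}. For the lower bounds, put $\mu=\sqrt{m-k}$ and $\nu=\sqrt{n-k}$, and consider
\begin{equation}
\label{eq:example}
\mA=\begin{bmatrix}\mB&\mtx{0}\\ \one z^*\mB&\alpha\one\one^*\end{bmatrix},
\end{equation}
where $\mB$ is a nonsingular $k\times k$ matrix, $z\in\mathbb{R}^k$, and $\alpha>0$. This matrix has rank $k+1$. Its bottom block has rank one, so $\sigma_{k+1}(\mA)\le1/\|\mB^{-1}\|$. If the first $k$ rows are selected, then \eqref{eq:test} with $x=(0,\one)/\nu$ shows that
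\begin{equation}
\label{eq:ratio}
\|\mA-\mC\mU\mR\|/\sigma_{k+1}(\mA)\ge\alpha\mu\nu\,\|\mB^{-1}\|\qquad\text{for every }\mU.
\end{equation}
When computing column volumes, we may merge the $m-k$ identical rows into one row multiplied by $\mu$.

(a) Let $0<\theta<1$. Let $\tilde{\mL}$ be the $m\times k$ matrix with ones on the diagonal, $-\theta$ below it, and zeros above it, and let $\mL$ be its leading $k\times k$ block. Let $\mD$ be diagonal with entries $d_j=\epsilon^{j-k}$. Take $\mB=\mL\mD\mL^*$ and $z^*=-\theta\one^*\mL^{-1}$, so that the first $k$ columns of $\mA$ form $\tilde{\mL}\mD\mL^*$.

Suppose that columns $1,\dots,j-1$ have been selected. They span the same space as the first $j-1$ columns of $\tilde{\mL}$. Modulo this space, column $i$ of $\mA$ equals $d_j\bigl(\mL(i,j)\tilde{\mL}(:,j)+O(\epsilon)\bigr)$ for $j\le i\le k$. The last $n-k$ columns do not depend on $\epsilon$. For $j<k$ and small $\epsilon$, column $j$ is therefore the unique next pivot.

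At step $k$, the residuals of $\tilde{\mL}(:,k)$ and $\alpha(0,\one)$ are compared. To evaluate them, apply \eqref{eq:vol} to
$\left[\begin{smallmatrix}\mL&0\\-\theta\mu\one^*&\mu\end{smallmatrix}\right]$.
At $\theta=1$, the entries of $\mL^{-1}$ below the diagonal are $2^{i-j-1}$, and the last two rows of the inverse of this bordered matrix have squared norms
$$
\omega=\frac{4^{k-1}+2}{3}\qquad\text{and}\qquad\frac{4^k-1}{3}+\frac{1}{\mu^2}=\frac{g_m^2}{\mu^2}.
$$
Thus column $k$ is selected if $\alpha<g_m/(\mu\sqrt{\omega})$ and $\theta$ is close enough to $1$.

In the second stage, row $i$ of $\mC$ equals $d_j\bigl(\tilde{\mL}(i,j)\mL(:,j)^*+O(\epsilon)\bigr)$ modulo the span of the first $j-1$ rows, and that span does not depend on $\epsilon$. So rows $1,\dots,k$ are selected for small $\epsilon$. Finally, $\|\mB^{-1}\|\ge\|\mL^{-1}(k,:)\|^2$, which tends to $\omega$ as $\theta\to1$. Now \eqref{eq:ratio} gives $\mathcal{E}\ge g_m\nu\sqrt{\omega}$, and $4\nu^2\omega=\nu^2(4^k+8)/3\ge g_n^2$.

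(b) Take $\alpha=1$ and $z=(\theta/f)\one$ with $0<\theta<1$. After merging rows, the $k+1$ distinct columns of $\mA$ form a matrix with inverse
$$
\begin{bmatrix}\mB^{-1}&0\\-z^*&1/\mu\end{bmatrix}.
$$
Choose $\mB$ so that every row of $\mB^{-1}$ has norm $\beta=(\theta/f)\sqrt{\|z\|^2+\mu^{-2}}$. Any other set of $k$ columns with nonzero volume is one exchange away from the first $k$ columns. By \eqref{eq:vol}, this exchange multiplies its volume by $f/\theta>f$. Strong pivoting must therefore return the first $k$ columns. In the same way it must return the first $k$ rows, since $|z_i|=\theta/f$.

Making the rows of $\mB^{-1}$ nearly parallel brings $\|\mB^{-1}\|$ arbitrarily close to $\sqrt{k}\,\beta$. Letting $\theta\to1$ in \eqref{eq:ratio}, we get $\mathcal{E}\ge f^{-2}\nu\sqrt{k}\sqrt{k\mu^2+1}$, as claimed.
\end{proof}

\begin{remark}
It is noted in \cite{VM} that selecting the rows from $\mC$ tends to be slightly less accurate than selecting them from $\mA$. By Lemma \ref{lem:qr}, the latter choice with $\mU=\mC^\dagger\mA\mR^\dagger$ has error ratio at most $g_m+g_n$. In the worst case, the shortcut thus roughly squares the ratio for square matrices. Alternating between rows and columns does not help in \eqref{eq:example}, since pivoting on $\mR=[\mB\ \ \mtx{0}]$ returns the same columns.
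\end{remark}

The randomized variants in \cite{VM} change only the first stage. The next result applies to all of them.

\begin{theorem}
\label{thm:every}
Let $k\ge2$ and $m>n\ge k+2$. There is an $m\times n$ matrix $\mA$ of full column rank such that for every choice of $k$ columns, with rows selected by column pivoted QR on $\mC^*$, and for every $\mU$,
$$
\|\mA-\mC\mU\mR\|\ge\tfrac15\,2^k\sqrt{(m-n)(n-k-1)}\;\sigma_{k+1}(\mA).
$$
\end{theorem}

\begin{proof}
Keep $\mL$ and $\mD$ from the preceding proof, and fix $\theta<1$ so that $\alpha=\mL^{-1}(k,1)=\theta(1+\theta)^{k-2}$ is at least $2^k/5$. Let $w_i^*$ consist of the first $k-1$ entries of row $i$ of $\mL\mD$, and set
$$
\mA=\begin{bmatrix}\one w_1^*&\mI_{n-k+1}\\ w_2^*&0\\ \vdots&\vdots\\ w_k^*&0\\ \one w_k^*&-\alpha\one\one^*\end{bmatrix},
$$
where the bottom block has $m-n$ rows. Replacing the identity block by zero leaves rank at most $k$, so $\sigma_{k+1}(\mA)\le1$. The columns are independent, because $\det\mL(2:k,1:k-1)=\pm\alpha$. If one of the first $k-1$ columns is omitted, the error therefore tends to infinity as $\epsilon\to0$. For small $\epsilon$ we may thus assume that $\mC$ contains these columns and one more.

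The first pivot is then the row $(w_1^*,1)$ of $\mC$. Let $1<j<k$, and suppose that the subsequent pivots have been $(w_i^*,0)$ for $1<i<j$. The span of the pivots tends to that of the first $j-1$ coordinate vectors as $\epsilon\to0$. Modulo this span, a row beginning with $w_i^*$ equals $d_j(\mL(i,j)e_j^*+O(\epsilon))$. So the next pivot is $(w_j^*,0)$.

Since $\sum_i\mL^{-1}(k,i)\,w_i=0$, the bottom rows $(w_k^*,-\alpha)$ of $\mC$ lie in the span of the first $k-1$ pivots, and none of them is selected. At most two rows of the top block are selected. Hence $\mR$ vanishes on at least $n-k-1$ of the last $n-k+1$ columns. Apply \eqref{eq:test} to the normalized indicator vector of these columns.
\end{proof}

\section{A multilevel algorithm}
\label{sec:alg}

In the examples above, the selected rows look important within $\mC$ but carry no information about most other columns. The algorithm of this section guards against this by discarding rows gradually. Each time it halves the number of candidate rows, it doubles the number of columns on which it examines them. The schedule is that of successive halving for multi-armed bandits \cite{KKS}, although nothing here is random.

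\subsection{Discarding rows}

We cannot afford to lose a fixed factor at every level, so we need a selection lemma whose constant tends to one. Bounds of this type are known \cite{XX}. We include a short proof by the barrier method of Batson, Spielman, and Srivastava \cite{BSS}.

\begin{lemma}
\label{lem:select}
Let $\mY\in\mathbb{R}^{N\times k}$ and $k<r\le N$. A deterministic algorithm using polynomially many arithmetic operations finds a set $I=\texttt{select}(\mY,r)$ of $r$ rows such that
$$
\frac{\|\mY w\|}{\sqrt{N}}\le\frac{1}{1-\sqrt{k/r}}\,\frac{\|\mY(I,:)w\|}{\sqrt{r}}\qquad\text{for all }w\in\mathbb{R}^k.
$$
\end{lemma}

\begin{proof}
Replace $\mY$ by an orthonormal basis of a $k$-dimensional space containing its range, and call its rows $y_i^*$. Put $\tau=\sqrt{kr}$. We delete rows one at a time. With $\mM$ the sum of $y_iy_i^*$ over the remaining rows, we maintain a number $b>0$ such that
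$$
\mM\succ b\mI\qquad\text{and}\qquad\Psi(\mM,b):=b\tr(\mM-b\mI)^{-1}\le\tau-k.
$$
Initially $\mM=\mI$, and $b=1-\sqrt{k/r}$ works.

Suppose that $p>r$ rows remain. Put $b'=b(p-\tau)/(p-\tau+1)$ and $\mH=(\mM-b'\mI)^{-1}$. Then
$$
\Delta:=\Psi(\mM,b)-\Psi(\mM,b')\ge(b-b')\tr(\mM\mH^2)=\frac{b'\tr(\mM\mH^2)}{p-\tau}.
$$
Also $\tr(\mM\mH)=k+\Psi(\mM,b')\le\tau$. The numbers $y_i^*\mH y_i+b'\,y_i^*\mH^2y_i/\Delta$ therefore sum to at most $p$, and one of them is at most $1$. Delete that row. It satisfies $y_i^*\mH y_i<1$, so $\mM-y_iy_i^*\succ b'\mI$, and the Sherman--Morrison formula gives
$$
\Psi(\mM-y_iy_i^*,b')=\Psi(\mM,b')+\frac{b'\,y_i^*\mH^2y_i}{1-y_i^*\mH y_i}\le\Psi(\mM,b).
$$
The factors $b'/b$ telescope. When $r$ rows remain,
$$
b=\Bigl(1-\sqrt{k/r}\Bigr)\frac{r+1-\tau}{N+1-\tau}\ge\Bigl(1-\sqrt{k/r}\Bigr)^2\,\frac{r}{N},
$$
which proves the lemma.
\end{proof}

\subsection{The algorithm and its error}

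The procedure is summarized as Algorithm \ref{alg:multi}. Level $0$ uses only $\mC$, and each later level reads at most $2^{L+1}s^2$ entries. It is therefore a two-stage method with $q\le L2^{L+1}s^2$.

\begin{algorithm}[ht]
\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}
\caption{A multilevel CUR-ID algorithm\label{alg:multi}}
\Input{A summary $\mG$ of $\mA\in\mathbb{R}^{m\times n}$, access to entries of $\mA$, and integers $k$, $s$, $L$ with $2k\le s\le n\le m$ and $L\ge0$.}
\Output{Matrices $\mC\in\mathbb{R}^{m\times s}$, $\mU\in\mathbb{R}^{s\times s}$, and $\mR\in\mathbb{R}^{s\times n}$.}
\BlankLine
Let $\mZ$ hold $k$ leading orthonormal eigenvectors of $\mG$, and set $I_{-1}=1:m$\;
\For{$\ell=0,\dots,L$}{
$J_\ell=\texttt{select}(\mZ,\min(2^\ell s,n))$\;
Evaluate the rows $I_{\ell-1}$ of $\mY_\ell=\mA(:,J_\ell)\,(\mZ(J_\ell,:)^*)^\dagger$\;
Let $I_\ell\subseteq I_{\ell-1}$ be the rows chosen by $\texttt{select}(\mY_\ell(I_{\ell-1},:),\min(2^{L-\ell}s,m))$\;
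}
$\mC=\mA(:,J_0)$, \ $\mR=\mA(I_L,:)$, \ $\mU=(\mZ(J_0,:)^*)^\dagger\,\mZ^*\mR^\dagger$\;
\end{algorithm}

\begin{theorem}
\label{thm:multi}
The output of Algorithm \ref{alg:multi} satisfies
$$
\|\mA-\mC\mU\mR\|\lesssim\left(\sqrt{\frac{m}{s}}+\frac{L+1}{2^{L/2}}\,\frac{\sqrt{mn}}{s}\right)\sigma_{k+1}(\mA).
$$
Consequently, for every $q\ge0$ some two-stage method has worst-case ratio $\lesssim\sqrt{m/s}+\Phi(q)$.
\end{theorem}

\begin{proof}
Put $\mY=\mA\mZ$ and $\varepsilon=\|\mA-\mY\mZ^*\|$. Since $\mG$ is a summary, $\varepsilon^2\le2\sigma_{k+1}(\mG)\le4\sigma_{k+1}(\mA)^2$. We have
$$
\mY_\ell-\mY=(\mA-\mY\mZ^*)(:,J_\ell)\,(\mZ(J_\ell,:)^*)^\dagger.
$$
This vanishes if $J_\ell$ contains every column. Using Lemma \ref{lem:select} in the other case, we always have
\begin{equation}
\label{eq:eta}
\eta_\ell:=\|\mY_\ell-\mY\|\le4\varepsilon\sqrt{n/(2^\ell s)}.
\end{equation}

Fix $w$ with $\|w\|\le1$. Put $r_\ell=|I_\ell|$ and $\phi_\ell=\|\mY(I_\ell,:)w\|/\sqrt{r_\ell}$. If $r_\ell=m$, then $\phi_{\ell-1}=\phi_\ell$. Otherwise $r_\ell=2^{L-\ell}s$. Replace $\mY$ by $\mY_\ell$, apply Lemma \ref{lem:select}, and change back to $\mY$. This gives
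$$
\phi_{\ell-1}\le\frac{\phi_\ell+2\eta_\ell/\sqrt{r_\ell}}{1-\sqrt{k/r_\ell}},
\qquad\text{where}\qquad
\frac{\eta_\ell}{\sqrt{r_\ell}}\le\frac{4\varepsilon\sqrt{n}}{2^{L/2}s}.
$$
As $s\ge2k$, the product of the factors $(1-\sqrt{k/r_\ell})^{-1}$ over these levels is at most the finite constant $\prod_{j\ge1}(1-2^{-j/2})^{-1}$. Hence
\begin{equation}
\label{eq:chain}
\|\mY w\|\lesssim\sqrt{\frac{m}{s}}\,\|\mY(I_L,:)w\|+\frac{L+1}{2^{L/2}}\,\frac{\sqrt{mn}}{s}\,\varepsilon.
\end{equation}

Now let $x$ be a unit vector with $\mR x=0$, and take $w=\mZ^*x$. Then $\|\mA x-\mY w\|\le\varepsilon$, and in particular $\|\mY(I_L,:)w\|\le\varepsilon$. Thus \eqref{eq:chain} gives the stated bound for $\|\mA(\mI-\mR^\dagger\mR)\|$. As in \cite{VM}, we split the error as
\begin{equation}
\label{eq:two}
\mA-\mC\mU\mR=\mA(\mI-\mR^\dagger\mR)+(\mA-\mY_0\mZ^*)\mR^\dagger\mR.
\end{equation}
By \eqref{eq:eta}, the second term has norm at most $\varepsilon+\eta_0\lesssim\varepsilon\sqrt{m/s}$.

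For the last assertion, take the largest $L\ge0$ with $L2^{L+1}\le t=q/s^2$. Then $L+1\le\log_2(2+t)$ and $(L+1)2^{L+3}\ge1+t$. Therefore $(L+1)^2/2^L\lesssim\log^3(2+t)/(1+t)$.
\end{proof}

The same idea improves on Theorem \ref{thm:curid}(b) when exactly $k$ rows and columns are required.

\begin{corollary}
Let $2k\le n\le m$. Given a summary, a deterministic algorithm can read $O(km+k^{-1}n\log^3n)$ entries in total and return a CUR decomposition with $k$ columns, $k$ rows, and error $O(\sqrt{km})\,\sigma_{k+1}(\mA)$.
\end{corollary}

\begin{proof}
Run the loop of Algorithm \ref{alg:multi} with $s=2k$ and the least $L$ for which $(L+1)^2/2^L\le k^3/n$. Then $L2^Ls^2\lesssim k^{-1}n\log^3n$, and the last term in \eqref{eq:chain} is $O(\varepsilon\sqrt{km})$. Read the $2k$ rows $I_L$ in full, which gives $\mY(I_L,:)$. Apply strong pivoting with $f=2$ to the rows of a basis of a $k$-dimensional space containing its range. By Lemma \ref{lem:qr}, this yields $k$ rows $I$ with $\|\mY(I_L,:)w\|\lesssim k\|\mY(I,:)w\|$ for all $w$. Strong pivoting on $\mZ^*$ yields $k$ columns $J$ with $\|\mZ(J,:)^{-1}\|\lesssim\sqrt{kn}$. Use $I$ and $J$ in the last line of the algorithm, and conclude from \eqref{eq:chain} and \eqref{eq:two} as before.
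\end{proof}

\begin{remark}
These results count entries read after the summary is available. They do not claim a saving in arithmetic, since forming a summary costs more than the truncated QR factorization in \cite{VM}.
\end{remark}

\section{A lower bound for all two-stage methods}
\label{sec:lower}

Of the three logarithms under the square root in \eqref{eq:Phi}, one comes from dividing the entries among the levels, and two from adding up the errors of the levels. We now prove that all three are necessary.

\begin{theorem}
\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Let $m\ge n$, $1\le k\le s\le c_0n$, and $0\le q\le sn\log^3(n/s)$. For every two-stage method there are an $m\times n$ matrix $\mA$ of rank greater than $k$ and a summary $\mG$ for which the selected columns and rows satisfy
$$
\min_{\mU}\|\mA-\mC\mU\mR\|\gtrsim\Phi(q)\,\sigma_{k+1}(\mA).
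$$
If in addition $q\le c_0m$, the summary can be taken to be exact.
\end{theorem}

We construct $\mA$ while the method runs. Only its first $N=\lfloor n/2\rfloor$ columns are nonzero, and we omit the others from the notation. The summary is fixed in advance and determines $J$. By revealing extra columns at no charge, we may assume that exactly $s$ nonzero columns, again called $J$, are known at the start.

The rows are of two kinds. The \textit{fixed rows} are specified before any entry is read, and each of them sums to zero. The entries of the \textit{adaptive rows} are supplied by an adversary. Its aim is to make every selected row sum to zero, while keeping the matrix close to rank one.

\subsection{The adversary}

With $t=q/s^2$, set
$$
L=\max\bigl\{1,\lfloor\tfrac14\log_2(1+t)\rfloor\bigr\},\qquad
b=s+\Bigl\lceil2\sqrt{q/(L2^L)}\Bigr\rceil,\qquad a=2^Lb^2.
$$
Then $L\asymp\log(2+t)$, $2^L\le2(1+t)^{1/4}$, and $b\le2s+2s\sqrt{t/(L2^L)}$. It follows that
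\begin{equation}
\label{eq:a}
4q/L\le a\le8s^2(2^L+t/L)\lesssim s^2(1+t)/L.
\end{equation}
The assumption on $q$ gives $1+t\lesssim(n/s)^{6/5}$, and hence $2^Lb\lesssim s(1+t)^{5/8}\lesssim n(s/n)^{1/4}$. We take $c_0$ small enough that
\begin{equation}
\label{eq:room}
2^Lb\le n/100.
\end{equation}
Level $\ell\in\{1,\dots,L\}$ has a \textit{threshold} $b_\ell=2^\ell b$ and a \textit{quota} $p_\ell=2^{L-\ell}b$. Observe that $b_\ell\,p_\ell=a$, $p_\ell\ge s$, and $2s\le b_\ell\le N/2$.

Each adaptive row has a \textit{current value}, initially $1$. Its entries in the columns $J$ are revealed first and equal $1$. Whenever a new entry of the row is read, the answer is the current value. The \textit{total} of the row is the sum it would have if all unrevealed entries equaled the current value. The total is initially $N$, and revealing an entry does not change it.

A row \textit{passes level $\ell$} immediately after its $b_\ell$th entry is revealed. Each of the first $p_\ell$ rows to pass level $\ell$ receives a \textit{drop}, which lowers its current value by
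\begin{equation}
\label{eq:drop}
\min\left\{\frac{4}{L},\ \frac{\text{total of the row}}{N-b_\ell}\right\}.
\end{equation}
Once the method has selected $I$, the adversary reveals the remaining entries of the selected adaptive rows one at a time. These rows receive a drop at every level they pass in this last phase, regardless of the quota. Finally, all unrevealed entries are set to the current values of their rows.

Let $\mB$ be the resulting matrix of adaptive rows, and $u$ the vector of their final values. By \eqref{eq:drop}, all totals stay in $[0,N]$. Since drops occur when at most half of a row is revealed, and all entries are at most $1$, we have $|u_i|\le1$. At most $p_\ell+s\le2p_\ell$ rows receive a drop at level $\ell$.

The next two lemmas show that the adversary achieves both of its aims.

\begin{lemma}
\label{lem:zero}
Every selected adaptive row sums to zero.
\end{lemma}

\begin{proof}
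Call level $\ell$ \textit{full} if at least $p_\ell$ rows pass it before $I$ is selected. In each such row, the entries revealed in positions $b_\ell/2+1,\dots,b_\ell$ of the reading order were paid for by the method, because $b_\ell/2\ge s$. A full level thus accounts for at least $a/2$ reads, and different levels account for different reads. By \eqref{eq:a}, at most $2q/a\le L/2$ levels are full.

A selected row receives a drop at every level that is not full. Each drop either makes the total zero or lowers it by $(4/L)(N-b_\ell)\ge2N/L$. After at least $L/2$ drops the total is zero.
\end{proof}

\begin{lemma}
\label{lem:noise}
The matrix $\mX=\mB-u\one^*$ satisfies $\|\mX\|\le34\sqrt{a}/L$. Each of its rows is constant on $J$.
\end{lemma}

\begin{proof}
The second claim holds because $\mB(:,J)$ consists of ones. For the first, write $\mX=\sum_{\ell=1}^L\mX_\ell$. Here $\mX_\ell(i,j)$ is the size of the drop of row $i$ at level $\ell$ if entry $(i,j)$ was revealed before that drop, and is zero otherwise. The entries of $\mX_\ell$ lie in $[0,4/L]$. It has at most $2p_\ell$ nonzero rows, each with at most $b_\ell$ nonzero entries.

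Let $x$ and $y$ be unit vectors, and let $\bar x$ and $\bar y$ list the absolute values of their entries in decreasing order. Let $v_r$ be the unit vector whose first $r$ entries equal $r^{-1/2}$. Wherever the nonzero entries of $\mX_\ell$ are located,
\begin{equation}
\label{eq:rearr}
|y^*\mX_\ell x|\le\frac{4}{L}\Bigl(\sum_{i\le2p_\ell}\bar y_i\Bigr)\Bigl(\sum_{j\le b_\ell}\bar x_j\Bigr)
=\frac{4\sqrt{2a}}{L}\,(v_{2p_\ell}^*\bar y)\,(v_{b_\ell}^*\bar x).
\end{equation}
Both families $(v_{2p_\ell})_\ell$ and $(v_{b_\ell})_\ell$ have the Gram matrix with entries $2^{-|\ell-\ell'|/2}$. Its row sums are less than $(1+2^{-1/2})/(1-2^{-1/2})<6$. Therefore
$$
\sum_\ell(v_{2p_\ell}^*\bar y)^2\le6\qquad\text{and}\qquad\sum_\ell(v_{b_\ell}^*\bar x)^2\le6.
$$
Summing \eqref{eq:rearr} and using the Cauchy--Schwarz inequality, we obtain $|y^*\mX x|\le24\sqrt{2a}/L\le34\sqrt{a}/L$.
\end{proof}

Thus the drops add up within each selected row, while in the spectral norm all the levels together cost only a constant times the bound for one. Put
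\begin{equation}
\label{eq:delta}
\delta=170\sqrt{a}/L,\qquad\text{so that}\qquad\|\mX\|\le\delta/5
\quad\text{and}\quad\delta\lesssim s\sqrt{(1+t)/L^3}.
\end{equation}
It remains to specify the summary and the fixed rows, and to complete the answers to a matrix $\mA$ with that summary such that
\begin{equation}
\label{eq:goal}
\|\mA\one\|/\sqrt{N}\gtrsim\sqrt{mn}\qquad\text{and}\qquad0<\sigma_{k+1}(\mA)\lesssim\delta.
\end{equation}
Indeed, the method is deterministic, so it makes the same choices when run on the completed matrix. Lemma \ref{lem:zero} gives $\mR\one=0$. Then \eqref{eq:test}, \eqref{eq:delta}, and \eqref{eq:goal} give an error ratio $\gtrsim\sqrt{mn}/\delta\gtrsim\Phi(q)$, which proves Theorem \ref{thm:lower}.

\subsection{Completing the matrix}

Let $\mP=\mI-\one\one^*/N$. Use the $N$ fixed rows $\delta\mP$ and $m'=m-N\ge m/2$ adaptive rows. Set
$$
\mA=\begin{bmatrix}\mB\\ \delta\mP\end{bmatrix},\qquad
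\mA_0=\begin{bmatrix}\one\one^*\\ \delta\mP\end{bmatrix},\qquad
\mG=\mA_0^*\mA_0=m'\one\one^*+\delta^2\mP.
$$
The matrix $\mG$ does not depend on the method. To verify that it is a summary, write $\mB=\bar u\one^*+\mX\mP$, where $\bar u$ is the vector of row means. Its entries lie in $[0,1]$, and they equal $1$ in rows that received no drop. By \eqref{eq:room},
$$
\|\bar u-\one\|^2\le\sum_{\ell=1}^L2p_\ell\le\frac{n}{50}\le\frac{m'}{25}.
$$
For every $x$ it follows that
$$
\|(\mA-\mA_0)x\|\le\tfrac15\sqrt{m'}\,|\one^*x|+\tfrac15\,\delta\|\mP x\|\le\tfrac{\sqrt2}{5}\,\|\mA_0x\|.
$$
Since $(1-\sqrt2/5)^2>1/2$ and $(1+\sqrt2/5)^2<2$, the matrix $\mG$ is a summary of $\mA$. It has the eigenvalue $m'N$ on $\one$, and the eigenvalue $\delta^2$ on the orthogonal complement. As $1\le k<N$, this proves \eqref{eq:goal}.

\subsection{Completing the matrix with an exact summary}

Now assume $q\le c_0m$. We use $s$ fixed rows and $m-s$ adaptive rows, and announce
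$$
\mG=\gamma\one\one^*+\delta^2\mI,\qquad\gamma=m-s-\delta^2/s.
$$
By \eqref{eq:delta}, $\delta^2/s\lesssim s+q\le2c_0m$, so $\gamma\ge m/2$ for small $c_0$. Any matrix with $\mA^*\mA=\mG$ therefore satisfies \eqref{eq:goal}.

After $J$ has been chosen, let $\mP$ be the orthogonal projection onto the vectors in $\mathbb{R}^N$ that are constant on $J$. The matrix $\mI-\mP$ vanishes outside $J\times J$, where it equals $\mI-\one\one^*/s$. Take the rows $J$ of $\delta(\mI-\mP)$ as the fixed rows. They sum to zero, and they contribute $\delta^2(\mI-\mP)$ to $\mA^*\mA$.

Run the adversary. Let $K$ be the set of adaptive rows that were selected or in which the method read an entry outside $J$. Then $|K|\le q+s\le2c_0m$. Lemma \ref{lem:noise} gives $\mX=\mX\mP$, so for small $c_0$ and every $x$,
$$
\|\mB(K,:)x\|^2\le2|K|\,(\one^*x)^2+2\|\mX\|^2\|\mP x\|^2\le\gamma(\one^*x)^2+\delta^2\|\mP x\|^2.
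$$
In other words,
$$
\mH=\mG-\delta^2(\mI-\mP)-\mB(K,:)^*\mB(K,:)\succeq0.
$$
There are $r=m-s-|K|\ge N$ other adaptive rows, and in these only the ones in the columns $J$ have been revealed. Choose any $r\times N$ matrix $\mM$ with $\mM^*\mM=\mH$. We have
$$
\mH(J,J)=(\gamma+\delta^2/s-|K|)\,\one\one^*=r\,\one\one^*,
$$
so the columns $J$ of $\mM$ are all equal to one vector of norm $\sqrt{r}$. Multiplying $\mM$ on the left by an orthogonal matrix, we make this vector $\one$. Replace the $r$ rows by $\mM$. The resulting matrix agrees with every answer given, has the same selected rows, and satisfies $\mA^*\mA=\mG$. This completes the proof of Theorem \ref{thm:lower}.

\subsection{The optimal trade-off}

\begin{corollary}
\label{cor:main}
Let $m\ge n$, $2k\le s\le c_0n$, and $0\le q\le sn\log^3(n/s)$. The infimum of the worst-case ratio over all two-stage methods is $\asymp\Phi(q)$. If $q\le c_0m$, the same holds when the summary is guaranteed to be exact.
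\end{corollary}

\begin{proof}
Put $\lambda=n/s$. By Theorems \ref{thm:multi} and \ref{thm:lower}, it suffices to show that $\sqrt{m/s}\lesssim\Phi(q)$, that is, $1+t\lesssim\lambda\log^3(2+t)$. This is clear for $t\le\lambda$. For $t>\lambda$ it follows from $t\le\lambda\log^3\lambda$.
\end{proof}

For $n\times n$ matrices, no method of any kind has a worst-case ratio of smaller order than $\sqrt{n/s}$. This holds already for the projection onto the best $s$ columns \cite{BDM}.

\begin{corollary}
Let $m=n$, $s\ge2k$, and $n/s\to\infty$. For every sufficiently large fixed $\kappa$, the least $q$ for which a two-stage method has worst-case ratio at most $\kappa\sqrt{n/s}$ is of order $sn\log^3(n/s)$, with constants depending only on $\kappa$.
\end{corollary}

\begin{proof}
Sufficiency is Corollary \ref{cor:main} at the end of its range. For smaller $q$, the same corollary forces $1+t\gtrsim\kappa^{-2}\lambda\log^3(2+t)$. For large $\lambda$ this first gives $\log(2+t)\gtrsim\log\lambda$, and then $t\gtrsim\kappa^{-2}\lambda\log^3\lambda$.
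\end{proof}

\begin{remark}[Randomized methods]
Theorem \ref{thm:lower} depends on determinism. Draw $k$ columns with probability proportional to $\det(\mC^*\mC)$, and then $k$ rows with probability proportional to $\det(\mC(I,:))^2$. This uses only $\mA^*\mA$ and $\mC$. By the Cauchy--Binet formula, the pair $(I,J)$ has probability proportional to $\det(\mA(I,J))^2$, the distribution used in \cite{ZO}, and each marginal is volume sampling. The bound of \cite{DRVW} for volume sampling then gives
$$
\mathbb{E}\,\|\mA-\mC\mC^\dagger\mA\mR^\dagger\mR\|_F^2\le2(k+1)\sum_{j>k}\sigma_j(\mA)^2,
$$
so the expected error ratio is $O(\sqrt{kn})$. Theorem \ref{thm:every} shows that randomizing only the first stage of CUR-ID does not have this effect.
\end{remark}

\section{Conclusions}

The product in the error bound for CUR-ID is a property of the algorithm. It is attained to within a factor of two with column pivoted QR, it is attained asymptotically with maximal volume pivoting, and no choice of the middle factor removes it. These are worst-case statements, and they do not conflict with the good accuracy reported in \cite{VM}.

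For deterministic two-stage methods with $2k\le s\le c_0n$ and $m\ge n$, Corollary \ref{cor:main} gives the optimal trade-off between accuracy and entries read, from the product of the one-sided factors down to their sum. For square matrices, reaching the sum requires a factor of order $\log^3(n/s)$ more entries than $\mC$ and $\mR$ contain.

Two cases remain open. With an exact summary, we have not proved the lower bound for $q>c_0m$. For $k\le s<2k$, Theorem \ref{thm:lower} still applies, but we have not matched its dependence on $k$.

\end{document}
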